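# The price of a covariate in the semiparametric Gaussian copula model under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the errors of a linear regression have a Gaussian copula, rank estimators computed from residuals are known to match their oracle versions, provided the copula correlation $r$ is fixed and the margins are regular. We determine how far this extends as $r\to1$. We consider two responses, $r\ge0$, arbitrary absolutely continuous margins, and a fixed number $q$ of covariates having a bounded density with bounded support. For $\sigma=(1-r^2)^{1/2}\ge n^{-2+\varepsilon}$, the minimax rate for Fisher's transform of $r$ is
$$n^{-1/2}+\{(1+q\log n)/(n^2\sigma)\}^{1/2}.$$
For $\sigma\le 1/n$, a single covariate therefore multiplies the optimal error by a factor of order $\sqrt{\log n}$. The lower bound uses smooth margins that vary with $n$. In the stated range, the oracle Kendall estimator can be matched to first order, uniformly over the margins, if and only if $n\sigma/\log n\to\infty$. The upper bounds are attained by fitting the two regressions jointly.

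*Keywords:* Gaussian copula, Kendall's tau, minimax lower bound, residual rank, U-process.

## 1. Introduction

### 1.1. Background

Let $\mathbf E=(E_1,E_2)^\top$ have absolutely continuous margins $F_1,F_2$ and a Gaussian copula. Thus
$$E_1=T_1(Z),\qquad E_2=T_2(Z'),\qquad T_k=F_k^{\leftarrow}\circ\Phi, \tag{1.1}$$
where $Z,Z'$ are jointly normal with mean zero, unit variances and correlation $r$. Each $T_k$ is strictly increasing. Put
$$\sigma=(1-r^2)^{1/2},\qquad \zeta=\operatorname{artanh} r .$$

For fixed $r$, the efficient estimator of $r$ has asymptotic standard deviation $\sigma^2/\sqrt n$ [11]. Fisher's transform $\zeta$ is therefore the scale on which errors at different $r$ can be compared. It is also the scale relevant to graphical models. The copula precision matrix has diagonal entries $\cosh^2\zeta$, so under strong dependence their relative error is governed by the absolute error in $\zeta$.

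### 1.2. Research objective: uniformity in the strength of dependence

Zhao, Gijbels and Van Keilegom [19] study the model
$$\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E, \tag{1.2}$$
in which $\mathbf X\in\mathbb R^q$ is independent of $\mathbf E$ and only $(\mathbf Y,\mathbf X)$ is observed. They prove that, at each fixed regular law, ignorance of $\mathbf B$ has no first-order effect on the estimation of $r$. We ask whether any method can make this conclusion uniform in $r$ and in the margins.

No method can, and we find both where the conclusion fails and by how much. Under the assumptions of Section 2.1, the minimax rates for $\zeta$ are as follows.

| Range | $\mathbf E$ observed | $q\ge1$ covariates |
|---|---|---|
| $\sigma\gg \log n/n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/n\le\sigma=O(\log n/n)$ | $n^{-1/2}$ | $\{q\log n/(n^2\sigma)\}^{1/2}$ |
| $n^{-2+\varepsilon}\le\sigma\le1/n$ | $(n^2\sigma)^{-1/2}$ | $\{q\log n/(n^2\sigma)\}^{1/2}$ |

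The exponent $-2$ is a natural endpoint. For $\sigma=o(n^{-2})$, the two vectors of oracle ranks coincide with probability tending to one.

The loss comes from the interaction of the two nuisance parameters. If the margins are known to be normal, the sample partial correlation estimates $\zeta$ at rate $n^{-1/2}$ whatever the value of $r$.

### 1.3. Relation to existing studies

#### 1.3.1. Residual-based copula inference

With a $\sqrt n$-consistent estimator of $\mathbf B$, the distance to the oracle in [19] is $O_{\rm p}(n^{-1})$ for Spearman's rho and at best $O_{\rm p}(n^{-3/4}\log^{3/2}n)$ for normal scores. Even if it held uniformly, the smaller bound would be negligible against $\sigma^2/\sqrt n$ only for $1-r\gg n^{-1/2}$. We obtain oracle equivalence for $1-r\gg(\log n/n)^2$ and show that this is the limit.

Equivalence theorems for empirical copulas and pseudo-likelihood estimators appear in [6, 8, 13, 14, 20]. They concern a fixed copula. The simulations in [14] show that, with irregular margins, residual-based estimators deteriorate as the dependence grows. Without covariates, [18] compares normal scores with the latent sample correlation uniformly in $r$, but its additive remainder does not shrink with $\sigma$. We know of no earlier minimax result for (1.2) with $r\to1$.

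#### 1.3.2. Related techniques

Optimizing a rank correlation over coefficients goes back to Han [9]; see also [1]. The first of our two constraints on the coefficients uses a weighted empirical process of the kind treated in [12]. That a wrong adjustment can hardly lower the probability of discordance is in the spirit of Borell's noise stability theorem [3], although we need only a quantitative one-dimensional form of Anderson's inequality [2]. Controlling the projection of a U-process by its excess risk, and its degenerate part by a Rademacher chaos, follows [5].

The lower bound uses the second moment method [10]. It also uses moment matching to disguise an oscillating function as noise, as in variance estimation [15, 17]. The additional step here is to hide the resulting signal among polynomially many values of $\mathbf B$.

### 1.4. Organization of the paper

Section 2 defines the model and the estimators. Section 3 gives the upper bound and shows why separate fits do not suffice. Section 4 gives the lower bound and its consequences, and Section 5 concludes. Proofs are in Sections A to C.

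### 1.5. Notations

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. In Section C all of these may depend on $\varepsilon$. Except in Proposition 3.4 and its proof, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$ and the law of $\mathbf X$, but not on $r$, $\mathbf B$ or the margins. Inequalities are asserted for $n$ large in the same sense. We write $F_k(I)=\mathbb P(E_k\in I)$, and $\phi$ is the standard normal density.

## 2. Model setup and rank-based estimation

### 2.1. Formal model setup

We observe $n$ independent copies $(\mathbf Y_i,\mathbf X_i)$ from (1.1) and (1.2), with $\mathbf B=(\mathbf B_1,\mathbf B_2)$. The case $q=0$ means that $\mathbf E$ is observed. We fix $\varepsilon\in(0,1)$ and assume the following throughout.

**Assumption 2.1.** The dimension $q$ and the law of $\mathbf X$ do not depend on $n$. If $q\ge1$, then $\mathbf X$ has a bounded Lebesgue density and bounded support $\mathcal X$.

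Let $\mathcal P(\sigma_n)$ be the set of laws with $r\ge0$ and $\sigma\ge\sigma_n$, where $\mathbf B$ and the absolutely continuous margins are arbitrary. Define
$$\eta_n(\sigma)=\frac1{\sqrt n}+\frac1{n\sqrt\sigma},\qquad a_n(\sigma)=\Big(\frac{q\log n}{n^2\sigma}\Big)^{1/2},\qquad \psi_n=\eta_n+a_n .$$
An omitted argument is the true $\sigma$.

### 2.2. Rank-based estimation procedures

For $b\in\mathbb R^q$ let $e_{i,k}(b)=Y_{i,k}-b^\top\mathbf X_i$. For $\mathbf b=(b_1,b_2)$ define the discordance kernel
$$h_{\mathbf b}(\xi_i,\xi_j)=\mathbb 1\big\{(e_{i,1}(b_1)-e_{j,1}(b_1))(e_{i,2}(b_2)-e_{j,2}(b_2))<0\big\},$$
regarded as a function of the latent observations $\xi_i=(\mathbf X_i,Z_i,Z_i')$. Write $U_nh$ for the average of a kernel $h$ over pairs $i\ne j$.

#### 2.2.1. The oracle estimator

Let $D=\pi^{-1}\arccos r$, so that $D\asymp\sigma$ and $\zeta=\log\cot(\pi D/2)$. Inversion of the oracle Kendall's tau gives
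$$D_n=U_nh_{\mathbf B},\qquad \zeta_n=\log\cot(\pi D_n/2).$$
Estimators are set to zero whenever they are undefined.

**Lemma 2.1.** *We have $\mathbb ED_n=D$ and $\operatorname{var}D_n\lesssim\sigma^2\eta_n^2$. Uniformly over $\mathcal P(n^{-2+\varepsilon})$,*
$$\zeta_n-\zeta=-\pi(D_n-D)/\sigma+o_{\rm p}(\eta_n).$$

*Proof.* See Section A.1. ∎

#### 2.2.2. A jointly fitted residual estimator

For $k=1,2$, let $\mathcal C_k$ consist of those $b\in\mathbb R^q$ for which
$$\sup_y\Big\|\frac1n\sum_i(\mathbf X_i-\bar{\mathbf X})\mathbb 1\{e_{i,k}(b)\le y\}\Big\|\le\frac{\log n}{\sqrt n} \tag{2.1}$$
and, for every $u\in\mathbb R^q$ and every interval $I$,
$$\frac1{n^2}\sum_{i,j}\mathbb 1\{e_{j,k}(b)+u^\top\mathbf X_i\in I\}\le\frac8n\sum_i\mathbb 1\{e_{i,k}(b)+u^\top\mathbf X_i\in I\}+\frac{\log^2n}n. \tag{2.2}$$
Our estimator is
$$\widehat D_n=\min_{\mathbf b\in\mathcal C_1\times\mathcal C_2}U_nh_{\mathbf b},\qquad\widehat\zeta_n=\log\cot(\pi\widehat D_n/2).$$
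It uses no knowledge of $\sigma$, the margins or the law of $\mathbf X$.

Both constraints test whether the residuals are independent of the covariates. The second is aimed at margins with gaps. A wrong coefficient can move residuals into a gap, and the expected discordance is then carried by rare observations that the sample may not contain.

## 3. Asymptotics of estimators based on residual ranks

In Sections 3.1 and 3.2, $q\ge1$ and the law belongs to $\mathcal P(n^{-2+\varepsilon})$.

### 3.1. Results on the residual comparisons

Let $L\ge1$ be a constant and $\kappa=Ln^{-1/2}\log n$. Let $\mathcal G_k$ be the deterministic set of those $b$ for which $\Delta=\mathbf B_k-b$ satisfies
$$F_k(y+|\Delta^\top(x-x')|)-F_k(y)\le\kappa, \tag{3.1}$$
$$\mathbb P\{E_k+\Delta^\top(\mathbf X-x)\in I\}\le L\{F_k(I)+n^{-1}\log^2n\} \tag{3.2}$$
for all $y\in\mathbb R$, all $x,x'\in\mathcal X$ and all intervals $I$. Put $\mathcal G=\mathcal G_1\times\mathcal G_2$.

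**Proposition 3.1.** *For some $L$ depending only on the law of $\mathbf X$, with probability $1-o(1)$ we have $\mathbf B_k\in\mathcal C_k\subset\mathcal G_k$ for $k=1,2$.*

*Proof.* See Section B.1. ∎

We bound $h_{\mathbf b}$ from below by a localized kernel. Put $m=\sigma\log n$ and $w_k=(\mathbf B_k-b_k)^\top(\mathbf X_1-\mathbf X_2)$. Let $g_{\mathbf b}(\xi_1,\xi_2)$ be $h_{\mathbf b}(\xi_1,\xi_2)$ times the indicator of
$$T_2(Z_1-m)-T_2(Z_2+m)+w_2<0<T_2(Z_1+m)-T_2(Z_2-m)+w_2. \tag{3.3}$$
Here the second transformation is deliberately applied to the latent variables of the first response. The kernel $g_{\mathbf b}$ is symmetric. Its projection is $G_{\mathbf b}(\xi)=\mathbb Eg_{\mathbf b}(\xi,\xi_2)$.

**Proposition 3.2.** *There is a function $\mathcal E:\mathcal G\to[0,1]$ with $\mathcal E(\mathbf B)=0$ such that, for all $\mathbf b\in\mathcal G$,*
$$\mathbb Eg_{\mathbf b}\ge D+c\sigma\mathcal E(\mathbf b)-C\sigma\kappa^{3/2}, \tag{3.4}$$
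$$\mathbb E|G_{\mathbf b}-G_{\mathbf B}|\lesssim\sigma\{\mathcal E(\mathbf b)^{1/8}\log n+\kappa^{1/4}\}, \tag{3.5}$$
$$\sup G_{\mathbf b}\le\theta:=2L(\sigma\log n+n^{-1}\log^2n). \tag{3.6}$$
*Moreover, $\mathbb P(g_{\mathbf B}\ne h_{\mathbf B})\le n^{-3}$.*

*Proof.* See Section B.2. ∎

Thus a coefficient that nearly minimizes the expected discordance has nearly the same projection as the truth. Its discordant pairs may nevertheless be entirely different ones. This is why the logarithm survives only in the degenerate part of the U-process.

### 3.2. Inversion of Kendall's tau

**Theorem 3.3.** *Under Assumption 2.1 with $q\ge1$, for every $t\ge1$ and $\delta>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(n^{-2+\varepsilon})}\mathbb P\big\{|\widehat\zeta_n-\zeta_n|>t\,a_n(\sigma)+\delta n^{-1/2}\big\}\le C/t .$$

*Proof.* See Section B.3. ∎

### 3.3. Discussion

The usual procedure fits each regression separately. The next result shows that its $O_{\rm p}(1/n)$ remainder in [19, Theorem 3.3] need not shrink with $\sigma$. Let $\rho_n$ and $\widehat\rho_n$ denote Spearman's rho computed from the errors and from the residuals.

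**Proposition 3.4.** *Let $q\ge1$, fix $\mathbf B$, and let $F_1$ be standard normal and $F_2$ standard logistic. Suppose that each $\widehat{\mathbf B}_k$ uses only $(Y_{i,k},\mathbf X_i)_{i\le n}$ and is $\sqrt n$-consistent, and that $\widehat{\mathbf B}_1$ is regression equivariant. If $r\to1$ with $\sigma^2\sqrt n\log n\to0$, then*
$$\lim_{t\downarrow0}\liminf_{n\to\infty}\mathbb P(\rho_n-\widehat\rho_n>t/n)=1 .$$

*Proof.* See Section B.4. ∎

In this range $1/n$ is of larger order than $\sigma^2/\sqrt n$. Also, since $\rho_n\le1$, the estimator $2\sin(\pi\widehat\rho_n/6)$ stays at a distance of order at least $1/n$ from one. It is therefore inconsistent on Fisher's scale once $n\sigma^2\to0$. By contrast, $\widehat\zeta_n$ remains $\sqrt n$-consistent down to $\sigma=\log n/n$.

## 4. Minimax optimal estimation

### 4.1. Minimax lower bound

**Theorem 4.1.** *Let Assumption 2.1 hold with $q\ge0$, and let $n^{-2+\varepsilon}\le\sigma_n\le1/2$. There is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*
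$$\liminf_{n\to\infty}\ \inf_{\widetilde\zeta}\ \sup_{\mathcal P(\sigma_n)}\mathbb P\{|\widetilde\zeta-\zeta|\ge c_\varepsilon\psi_n(\sigma_n)\}\ge\frac14 .$$
*The infimum is over all estimators, which may depend on $\sigma_n$ and on the law of $\mathbf X$.*

*Proof.* See Section C.1. ∎

The construction adds to $T_1(z)=z$ a random oscillation of wavelength $\sigma$ and amplitude $t\sigma$. In any one observation the oscillation looks like independent normal noise, which would lower $\zeta$ by about $t^2/2$. The difference shows only in the roughly $n^2\sigma$ pairs of errors lying within $\sigma$ of each other, and these carry information of order $n^2\sigma t^4$. To locate these pairs one must know $\mathbf B$ to within $\sigma$. We offer $n^{q/10}$ candidates for $\mathbf B$, enough to hide information of order $q\log n$.

The transformations used are smooth and satisfy $\sup|T_1'-1|\to0$. Each resulting margin has a bounded Lipschitz density, although its Lipschitz constant grows with $n$.

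### 4.2. The optimal rate and the limit of oracle equivalence

**Corollary 4.2.** *Let Assumption 2.1 hold and let $n^{-2+\varepsilon}\le\sigma_n\le1/2$.*

*(i) The minimax rate in probability for $\zeta$ over $\mathcal P(\sigma_n)$ is $\psi_n(\sigma_n)$. It is attained by $\zeta_n$ if $q=0$ and by $\widehat\zeta_n$ if $q\ge1$.*

*(ii) Let $q\ge1$. An estimator satisfying $\widetilde\zeta-\zeta_n=o_{\rm p}(\eta_n(\sigma))$ uniformly over $\mathcal P(\sigma_n)$ exists if and only if $n\sigma_n/\log n\to\infty$.*

*Proof.* See Section C.2. ∎

## 5. Conclusion

In the bivariate model under Assumption 2.1, regression adjustment leaves Kendall's estimator unchanged to first order, for all margins, as long as $1-r\gg(\log n/n)^2$ and the regressions are fitted as in Section 2.2.2. Beyond that point, and down to $\sigma=n^{-2+\varepsilon}$, no procedure matches the oracle. The loss rises to a factor of order $\sqrt{q\log n}$. Continuity of the covariate matters: if $\mathbf X$ takes finitely many values, the largest group of equal covariates already gives the oracle rate.

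We have not treated $\sigma=n^{-2+o(1)}$, growing $q$, optimal constants, or the efficient computation of $\widehat\zeta_n$.

## A. Auxiliary results

### A.1. Gaussian calculations

Write $Z=A+N$ and $Z'=A-N$. Then $A$ and $N$ are independent centred normal variables with variances $\alpha^2=(1+r)/2$ and $\tau^2=(1-r)/2$. Since $r\ge0$, we have $\tau^2\le1/2\le\alpha^2$ and $\tau\asymp\sigma$. The density of $A$ is at most one.

*Proof of Lemma 2.1.* We have $h_{\mathbf B}=\mathbb 1\{|A_1-A_2|<|N_1-N_2|\}$, whose mean is $(2/\pi)\arctan(\tau/\alpha)=D$. Its integral over $A_2$ is at most $2|N_1-N_2|$, so
$$\mathbb E\{\mathbb E(h_{\mathbf B}\mid\xi_1)^2\}\lesssim\sigma^2. \tag{A.1}$$
The variance formula for U-statistics gives $\operatorname{var}D_n\lesssim\sigma^2/n+\sigma/n^2$. The function $x\mapsto\log\cot(\pi x/2)$ has derivative $-\pi/\sigma$ at $D$. On $[D/2,3D/2]$ its first two derivatives are bounded in absolute value by $C/\sigma$ and $C/\sigma^2$. Since $\eta_n\to0$, the expansion follows. ∎

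**Lemma A.1.** *For all $a,a'\in\mathbb R$,*
$$\mathbb P\{(Z-a)(Z'-a')<0\}\ge D+c\sigma\Big\{\frac{(a-a')^2}{\sigma^2}\wedge1\Big\}-C\sigma\{(a^2\wedge1)+(a'^2\wedge1)\}.$$

*Proof.* With $\mu=(a+a')/2$ and $\delta=(a-a')/2$, the event is $\{|A-\mu|<|N-\delta|\}$. Pairing opposite points of $(-x,x)$ gives
$$\mathbb P(|A-\mu|<x)\ge e^{-\mu^2/(2\alpha^2)}\,\mathbb P(|A|<x). \tag{A.2}$$
The probability in question is therefore at least $e^{-\mu^2}\mathbb P(|A|<|N-\delta|)$.

For $x,y\ge0$ let $J(x,y)=\mathbb P(|N|\le\tau x)-\mathbb P(|N-\tau y|\le\tau x)$. Then $J(x,0)=0$ and $\partial_yJ=2\phi(x)e^{-y^2/2}\sinh(xy)$. Hence $J\ge0$, and $J\gtrsim y^2\wedge1$ for $x\in[1/2,1]$. As $\mathbb P(\tau/2\le|A|\le\tau)\gtrsim\sigma$,
$$\mathbb P(|A|<|N-\delta|)-D=\mathbb EJ(|A|/\tau,|\delta|/\tau)\gtrsim\sigma\{(\delta/\sigma)^2\wedge1\}.$$
To finish, use $e^{-\mu^2}\ge1-(\mu^2\wedge1)$ and $D\lesssim\sigma$. ∎

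### A.2. Empirical processes and U-processes

We use symmetrization, contraction and maximal inequalities in their standard forms [16]. We also use two further published results.

- **Relative VC inequality** [4, Theorem 5.1]. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. For $x\ge1$, with probability at least $1-e^{-x}$, the empirical measure $P_n$ satisfies
$$|\sqrt{P_n(S)}-\sqrt{P(S)}|\lesssim\{(\log\Pi+x)/n\}^{1/2}\quad\text{for all }S\text{ in the class}. \tag{A.3}$$
- **Decoupling** [7]. If $(\xi_j^*)$ is an independent copy of $(\xi_i)$, then for a bounded class of kernels $f$,
$$\mathbb E\sup_f\Big|\sum_{i\ne j}f(\xi_i,\xi_j)\Big|\lesssim\mathbb E\sup_f\Big|\sum_{i\ne j}f(\xi_i,\xi_j^*)\Big|.$$

For independent Rademacher vectors $\epsilon,\epsilon'$ and a matrix $M$,
$$\mathbb E\exp(x\,\epsilon^\top M\epsilon')\le\exp(x^2\|M\|_F^2)\qquad\text{if }x^2\|M\|_{\rm op}^2\le1/2. \tag{A.4}$$
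Indeed, $\cosh y\le e^{y^2/2}$ lets us replace each vector by a standard normal one, and the expectation then equals $\det(I-x^2M^\top M)^{-1/2}$. Recall also that $\|M\|_{\rm op}$ is at most the largest absolute row or column sum.

**Lemma A.2.** *Fix $V\ge1$ and put $\lambda=V\log n$. Let $\mathcal K$ be a class of symmetric $\{0,1\}$-valued kernels with at most $l^V$ traces on any $l\ge9$ pairs, and let $g_0\in\mathcal K$. Suppose that the projection $G$ of every $g\in\mathcal K$ satisfies $\sup G\le\theta$ and $\mathbb E|G-G_0|\le\nu$, where $\theta\ge\lambda/n$. Then, for $n$ large in terms of $V$,*
$$\mathbb E\sup_{g\in\mathcal K}|(U_n-\mathbb E)(g-g_0)|\lesssim\frac{\sqrt{\lambda\mathbb Eg_0}}n+\sqrt{\frac{\lambda\theta\nu}n}+\frac{\lambda\theta}n .$$

*Proof.* Hoeffding's decomposition reads $(U_n-\mathbb E)g=2(P_n-P)G+U_n\bar g$, where $\bar g(\xi,\xi^*)=g(\xi,\xi^*)-G(\xi)-G(\xi^*)+\mathbb Eg$.

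*Linear part.* Fix $n$ points. By (A.3), there are $n^6$ further points over which the average of $g(\xi,\cdot)$ is within $n^{-2}/2$ of $G(\xi)$, for every $g$ and each of the fixed points $\xi$. Counting traces on these $n^7$ pairs shows that the projections have a uniform $n^{-2}$-net on the fixed points of size at most $e^{7\lambda}$.

Let $R$ be the expected supremum of the absolute Rademacher averages of $G-G_0$. We have $(G-G_0)^2\le\theta|G-G_0|$. Symmetrization and contraction give $\mathbb E\sup P_n|G-G_0|\le\nu+CR$. The finite maximal inequality then gives $R\lesssim n^{-2}+\{\lambda\theta(\nu+R)/n\}^{1/2}$, and so
$$\mathbb E\sup|(P_n-P)(G-G_0)|\lesssim\sqrt{\lambda\theta\nu/n}+\lambda\theta/n .$$
The same argument applied to $G$ gives $\mathbb E\sup P_nG\lesssim\mu+\lambda\theta/n$, where $\mu=\mathbb Eg_0+\nu$.

*Degenerate part.* By decoupling, it suffices to bound $S=n^{-2}\mathbb E\sup|\sum_{i\ne j}\bar g(\xi_i,\xi_j^*)|$. Let $M_g$ have entries $g(\xi_i,\xi_j^*)\mathbb 1\{i\ne j\}$. Symmetrizing in each sample gives $S\le4n^{-2}\mathbb E\sup|\epsilon^\top M_g\epsilon'|$. Given the samples, there are at most $e^{2\lambda}$ such matrices. Hence (A.4) yields
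$$S\lesssim n^{-2}\,\mathbb E\{\sqrt\lambda\sup\|M_g\|_F+\lambda\sup\|M_g\|_{\rm op}\}.$$

Applying (A.3) conditionally to each row and column gives $\mathbb E\sup\|M_g\|_{\rm op}\lesssim n\theta+\lambda\lesssim n\theta$. Since $g^2=g\le\bar g+G(\xi)+G(\xi^*)$, we also have $\mathbb E\sup\|M_g\|_F^2\lesssim n^2(S+\mu+\lambda\theta/n)$. Therefore
$$S\lesssim n^{-1}\{\lambda(S+\mu+\lambda\theta/n)\}^{1/2}+\lambda\theta/n .$$
As $\theta\ge1/n$, it follows that $S\lesssim\sqrt{\lambda\mu}/n+\lambda\theta/n$. Finally, $\sqrt{\lambda\nu}/n\le\sqrt{\lambda\theta\nu/n}$. ∎

## B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

We drop the index $k$. The residual at $b$ is $E+\Delta^\top\mathbf X$.

*The first constraint.* Halfspaces form a VC class and $\mathbf X$ is bounded. The vector in (2.1) is therefore within $O_{\rm p}(n^{-1/2})$ of $\operatorname{cov}\{\mathbf X,F(y-\Delta^\top\mathbf X)\}$, uniformly in $(y,\Delta)$ and in $F$. This covariance vanishes at $\Delta=0$. With probability $1-o(1)$, then, the true coefficient satisfies (2.1), and at every $b$ satisfying (2.1) the covariance has norm at most $2n^{-1/2}\log n$.

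For $\Delta\ne0$ put $V=\Delta^\top\mathbf X/\|\Delta\|$. Its density is bounded uniformly in $\Delta$, so its quartiles $v_-<v_+$ are separated by a constant $\ell>0$. With $V^*$ an independent copy of $V$, monotonicity of $F$ gives
$$\begin{aligned}|\operatorname{cov}\{V,F(y-\|\Delta\|V)\}|&=\tfrac12\mathbb E\big[|V-V^*|\,|F(y-\|\Delta\|V)-F(y-\|\Delta\|V^*)|\big]\\&\ge\tfrac\ell{16}\{F(y-\|\Delta\|v_-)-F(y-\|\Delta\|v_+)\}.\end{aligned}$$
Every interval of length $\ell\|\Delta\|$ thus has mass $O(n^{-1/2}\log n)$. Since $\mathcal X$ is bounded, (3.1) follows.

*The second constraint.* Consider the VC class of slabs $\{(x,e):u^\top x+te\in I\}$. By (A.3), with probability $1-o(1)$ we have $P_n\le2P+\beta$ and $P\le2P_n+\beta$ on all slabs, where $\beta=O(\log n/n)$. Applying this in each coordinate gives
$$P_n\otimes P_n\le4P\otimes P+3\beta,\qquad P\otimes P\le4P_n\otimes P_n+3\beta$$
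on all sets whose sections are slabs.

At $\Delta=0$, independence of $E$ and $\mathbf X$ bounds the left side of (2.2) by
$$4\mathbb P(E+u^\top\mathbf X\in I)+3\beta\le8P_n(E+u^\top\mathbf X\in I)+7\beta.$$
So the true coefficient satisfies (2.2).

Conversely, let $b$ satisfy (2.2) and take $u=-\Delta$. With $\mathbf X^*$ an independent copy of $\mathbf X$, we obtain
$$\mathbb P\{E+\Delta^\top(\mathbf X-\mathbf X^*)\in I\}\le64F(I)+5n^{-1}\log^2n .$$
This holds for every translate of $I$ and can therefore be iterated. For fixed $j$, let $\mathbf V_j$ be a sum of $j$ independent copies of $\mathbf X-\mathbf X^*$. Then
$$\mathbb P(E+\Delta^\top\mathbf V_j\in I)=O\{F(I)+n^{-1}\log^2n\}.$$

The density of $\mathbf X-\mathbf X^*$ is continuous, and it is positive at zero. For some $j$, the density of $\mathbf V_j$ is thus bounded away from zero on the compact set $\mathcal X-\mathcal X$. A fixed multiple of it dominates the density of $\mathbf X-x$ for every $x\in\mathcal X$. This proves (3.2). ∎

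### B.2. Proof of Proposition 3.2

**Step 1: comparison curves.** Put $s=(Z_1+Z_2)/\sqrt2$ and $d=(Z_1-Z_2)/\sqrt2$, and define $s',d'$ from $Z_1',Z_2'$ in the same way. Then
$$(s,s')=(A_s+N_s,A_s-N_s),\qquad(d,d')=(A_d+N_d,A_d-N_d)$$
are independent copies of $(Z,Z')$.

Fix $\mathbf X_1,\mathbf X_2$, and use the same rotated coordinates $(s,d)$ for a generic point $(z_1,z_2)$. The function $T_k(z_1)-T_k(z_2)+w_k$ is strictly increasing in $d$. By (3.1), it has the sign of $d$ whenever $|\Phi(z_1)-\Phi(z_2)|>\kappa$. It therefore changes sign at a finite point $d=\gamma_k(s)$, and $\gamma=\gamma_k(s)$ satisfies
$$\Big|\Phi\Big(\frac{s+\gamma}{\sqrt2}\Big)-\Phi\Big(\frac{s-\gamma}{\sqrt2}\Big)\Big|\le\kappa. \tag{B.1}$$
Moving from $(s,d)$ to $(s+x,d+|x|)$ neither decreases $z_1$ nor increases $z_2$. Hence $\gamma_k$ is 1-Lipschitz.

Up to null sets, $h_{\mathbf b}=\mathbb 1\{(d-\gamma_1(s))(d'-\gamma_2(s'))<0\}$, and (3.3) says that $|d-\gamma_2(s)|<\sqrt2m$.

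Let $\widetilde\gamma$ be $\gamma_1$ clipped to $[\gamma_2-\sqrt2m,\gamma_2+\sqrt2m]$. It is 1-Lipschitz. It lies between $\gamma_1$ and $\gamma_2$, so it also satisfies (B.1). Define
$$\widetilde h=\mathbb 1\{(d-\widetilde\gamma(s))(d'-\gamma_2(s'))<0\},\qquad\mathcal E(\mathbf b)=\mathbb E\Big[\frac{\{\widetilde\gamma(s)-\gamma_2(s')\}^2}{\sigma^2}\wedge1\Big],$$
where the expectation includes $\mathbf X_1,\mathbf X_2$.

On the event (3.3), $\widetilde h=h_{\mathbf b}$ almost surely. Off it, $\widetilde h=0$ unless $|s-s'|+|d-d'|\ge\sqrt2m$. A normal tail bound gives
$$\mathbb P(g_{\mathbf b}\ne\widetilde h)\le n^{-3}\le\sigma\kappa^{3/2}. \tag{B.2}$$
At $\mathbf b=\mathbf B$ all the curves vanish. Thus $\mathcal E(\mathbf B)=0$ and $\mathbb P(g_{\mathbf B}\ne h_{\mathbf B})\le n^{-3}$.

**Step 2: the mean.** By (A.2) with unit variance, (B.1) implies $|\gamma|\wedge1\lesssim\kappa e^{s^2/4}$. Hence $\gamma^2\wedge1\lesssim\kappa^{3/2}e^{3s^2/8}$, which has expectation $\lesssim\kappa^{3/2}$. Apply Lemma A.1 to $(d,d')$, conditionally on $(s,s',\mathbf X_1,\mathbf X_2)$. Together with (B.2), this gives (3.4).

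**Step 3: reduction to one curve.** Let $s''=s'+\sqrt2(Z_1-Z_1')=s+2N_d$, and put
$$h^*=\mathbb 1\{(d-\widetilde\gamma(s))(d'-\widetilde\gamma(s''))<0\},\qquad\Theta=|\widetilde\gamma(s'')-\gamma_2(s')|/\sigma .$$
If $h^*\ne\widetilde h$, then $d'$ lies between $\widetilde\gamma(s'')$ and $\gamma_2(s')$. Integration over $A_d$ gives $\mathbb P(h^*\ne\widetilde h)\le\sigma\mathbb E\Theta$.

Take as coordinates of a pair its midpoint divided by $\alpha$ and its half-difference divided by $\tau$. Then $(s,s')$ is standard normal. The pair $(s'',s')$ is centred normal with covariance $I+vv^\top$, where $v=(\tau/\alpha,1)^\top$, and the eigenvalues of this matrix lie in $[1,3]$. The likelihood ratio of the second law to the first therefore has bounded $L^{4/3}$ norm. Hölder's inequality gives $\mathbb E(\Theta^2\wedge1)\lesssim\mathcal E(\mathbf b)^{1/4}$.

Also $\Theta\le\sqrt2\log n+|s''-s'|/\sigma$. Writing $\Theta=(\Theta\wedge1)(\Theta\vee1)$ and applying the Cauchy–Schwarz inequality, we get
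$$\mathbb P(h^*\ne\widetilde h)\lesssim\sigma\,\mathcal E(\mathbf b)^{1/8}\log n. \tag{B.3}$$

**Step 4: the projection.** For fixed $z_1$, the function $z_2\mapsto d-\widetilde\gamma(s)$ is nonincreasing, because $\widetilde\gamma$ is 1-Lipschitz. The graph of $\widetilde\gamma$ is a null set, so for almost every $z_1$ this function has at most one zero. Denote the point where it changes sign by $\Lambda(z_1)\in[-\infty,\infty]$.

By (B.1), $|\Phi(\Lambda(z))-\Phi(z)|\le\kappa$. Hence $|\Lambda(z)-z|\wedge1\le\kappa/\phi(|z|+1)$. Since $x^2\le x^{1/2}$ on $[0,1]$ and $\mathbb E\,\phi(|Z|+1)^{-1/2}<\infty$,
$$\mathbb E\{|\Lambda(Z_1)-Z_1|^2\wedge1\}\lesssim\kappa^{1/2}. \tag{B.4}$$

In the original coordinates, $(s,d)$ and $(s'',d')$ are the points $(Z_1,A_2+N_2)$ and $(Z_1,A_2-N_2+2N_1)$. Thus $h^*$ indicates that $\Lambda(Z_1)$ lies between $A_2+N_2$ and $A_2-N_2+2N_1$. The oracle kernel $h_{\mathbf B}$ indicates the same event with $Z_1$ in place of $\Lambda(Z_1)$.

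These two events confine $A_2$ to intervals of length $2|N_1-N_2|$ that are translates of each other by $\Lambda(Z_1)-Z_1$. The density of $A_2$ is bounded and Lipschitz. The integrals of the two indicators over $A_2$ therefore differ by at most
$$C|N_1-N_2|\{|\Lambda(Z_1)-Z_1|\wedge1\},$$
and this also holds when $\Lambda(Z_1)$ is infinite. By (B.4), $\mathbb E|\mathbb E(h^*-h_{\mathbf B}\mid\xi_1)|\lesssim\sigma\kappa^{1/4}$. Adding (B.3), and (B.2) at both $\mathbf b$ and $\mathbf B$, proves (3.5).

**Step 5: the uniform bound.** Fix $\xi_1=(x,z,z')$ and let $I=[T_2(z-m),T_2(z+m)]$, so that $F_2(I)\le m$. Put $H(y)=T_2(y)+(\mathbf B_2-b_2)^\top(\mathbf X_2-x)$. Under (3.3), either $H(Z_2)\in I$, or $H$ crosses the upper end of $I$ on $[Z_2-m,Z_2]$, or it crosses the lower end on $[Z_2,Z_2+m]$.

By (3.2), the first event has probability at most $L(m+n^{-1}\log^2n)$. Given $\mathbf X_2$, each of the other two confines $Z_2$ to an interval of length $m$, so together they have probability at most $m$. This proves (3.6). ∎

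### B.3. Proof of Theorem 3.3

At a given pair, $g_{\mathbf b}$ is determined by the signs of four affine functions of $\mathbf b\in\mathbb R^{2q}$. Counting the faces of a hyperplane arrangement gives at most $(8l+1)^{2q}\le l^{4q}$ traces on $l\ge9$ pairs. Lemma A.2 thus applies with $V=4q$ and $g_0=g_{\mathbf B}$.

For $x\in(0,1]$ define
$$\Omega(x)=\sigma^{-1}\sup\{|(U_n-\mathbb E)(g_{\mathbf b}-g_{\mathbf B})|:\mathbf b\in\mathcal G,\ \mathcal E(\mathbf b)\le x\}.$$
We have $\mathbb Eg_{\mathbf B}\le D\lesssim\sigma$ and $\theta/(n\sigma)=O(\eta_n^2\log^2n)$. By (3.5) and (3.6),
$$\mathbb E\Omega(x)\le Ca_n+O\{\eta_n(x^{1/16}+\kappa^{1/8})\log^2n+\eta_n^2\log^3n\}.$$
Since $\eta_n\le2n^{-\varepsilon/2}$, it follows that
$$\mathbb E\Omega(1)=o(\eta_n^{1/2}),\qquad\mathbb E\Omega(\eta_n^{1/2})\le Ca_n+o(\eta_n). \tag{B.5}$$

With probability $1-o(1)$, the inclusions of Proposition 3.1 hold and $U_ng_{\mathbf B}=D_n$. On this event $\widehat D_n\le D_n$. Moreover, $h_{\mathbf b}\ge g_{\mathbf b}$ and (3.4) give, for every $\mathbf b\in\mathcal C_1\times\mathcal C_2$,
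$$\frac{U_nh_{\mathbf b}-D_n}\sigma\ge c\,\mathcal E(\mathbf b)-C\kappa^{3/2}-\frac{|(U_n-\mathbb E)(g_{\mathbf b}-g_{\mathbf B})|}\sigma .$$
By the first part of (B.5), with probability $1-o(1)$ the right side is positive for all $\mathbf b$ with $\mathcal E(\mathbf b)>\eta_n^{1/2}$. Hence, with probability $1-o(1)$,
$$0\le(D_n-\widehat D_n)/\sigma\le\Omega(\eta_n^{1/2})+C\kappa^{3/2}.$$

With probability $1-o(1)$, both $D_n$ and $\widehat D_n$ therefore lie in $[D/2,3D/2]$, and then $|\widehat\zeta_n-\zeta_n|\lesssim|\widehat D_n-D_n|/\sigma$. We have $\kappa^{3/2}=o(n^{-1/2})$ and $\eta_n\le n^{-1/2}+a_n$. Markov's inequality and the second part of (B.5) complete the proof. ∎

### B.4. Proof of Proposition 3.4

Let $u_i$ be the difference between the two oracle ranks of observation $i$, divided by $n$. Let $\widehat u_i$ be its residual version. Then
$$\rho_n-\widehat\rho_n=\frac{6n}{n^2-1}(\|\widehat u\|^2-\|u\|^2).$$
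The number $n|u_i|$ is at most the number of observations discordant with $i$. By (A.1), $\mathbb E\|u\|^2\lesssim n\sigma^2+\sigma$.

Put $\Delta_k=\mathbf B_k-\widehat{\mathbf B}_k$. We use [19, Propositions 3.1 and 3.2] in the following form. For bounded covariates, a bounded Lipschitz density $f_k$ and a $\sqrt n$-consistent fit, the normalized residual rank minus the normalized oracle rank equals
$$f_k(E_{i,k})\Delta_k^\top(\mathbf X_i-\mathbb E\mathbf X)+O_{\rm p}(n^{-3/4}\log^{1/2}n),$$
uniformly in $i$. This statement involves one response only, so it is uniform in $r$. Hence $\widehat u=u+v+\varrho$, where $\|\varrho\|=O_{\rm p}(n^{-1/4}\log^{1/2}n)$ and
$$v_i=\{f_1(E_{i,1})\Delta_1-f_2(E_{i,2})\Delta_2\}^\top(\mathbf X_i-\mathbb E\mathbf X).$$

We have $\|v\|=O_{\rm p}(1)$. The assumption on $\sigma$ gives $\|u\|\|\varrho\|=o_{\rm p}(1)$. Conditioning on the errors shows that $\sum_iu_if_k(E_{i,k})(\mathbf X_i-\mathbb E\mathbf X)=O_{\rm p}(\|u\|)$, so $u^\top v=o_{\rm p}(1)$. Consequently
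$$n(\rho_n-\widehat\rho_n)=6\|v\|^2+o_{\rm p}(1).$$

Now $\|v\|^2/n$ is a quadratic form in $(\Delta_1,\Delta_2)$. Its matrix converges in probability to $\Gamma\otimes\operatorname{cov}\mathbf X$, where $\Gamma$ is the Gram matrix of $\phi(\Phi^{-1}(y))$ and $-y(1-y)$ in $L^2(0,1)$. This limit is positive definite. So $\|v\|^2$ is at least a fixed multiple of $n\|\Delta_1\|^2$ with probability tending to one.

By equivariance, $\widehat{\mathbf B}_1$ is the least squares estimator plus a function of the least squares residuals. Given the design, these two terms are independent, since $F_1$ is normal. Thus $\sqrt n\Delta_1$ has a density bounded uniformly in $n$, and the claim follows. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Write $\sigma=\sigma_n$ and $r=(1-\sigma^2)^{1/2}$. Let $Z=rZ'+\sigma G$, where $Z',G,G^*$ are independent standard normal variables. We transform the responses bijectively to
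$$S=Y_2,\qquad R=(Y_1-rY_2)/\sigma .$$

**Step 1: the null law.** For $t=t_n\to0$, let $P_0$ have $\mathbf B=0$ and $\mathbf E=(Z+t\sigma G^*,Z')^\top$. This law has normal margins and belongs to $\mathcal P(\sigma)$. Its parameter $\zeta_0$ satisfies $\sinh\zeta_0=(1+t^2)^{-1/2}\sinh\zeta$, where $\zeta=\operatorname{artanh}r$. Since $r\ge\sqrt3/2$,
$$\zeta-\zeta_0\asymp t^2. \tag{C.1}$$
Under $P_0$, the variables $\mathbf X$, $S\sim\mathcal N(0,1)$ and $R=G+tG^*$ are independent. Denote the density of $R$ by $p_0$.

First take $t^2=n^{-1/2}$ and compare $P_0$ with the same law at $t=0$. The Kullback–Leibler divergence between the two samples is at most $nt^4/4=1/4$, so their total variation distance is below $1/2$. The two-point argument gives the theorem with $n^{-1/2}$ in place of $\psi_n$. This suffices when $\sigma>n^{-3/4}$.

From now on let $\sigma\le n^{-3/4}$, and take
$$t^4=c_0\,\frac{1\vee q\log n}{n^2\sigma}, \tag{C.2}$$
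with $c_0>0$ to be chosen. For large $n$ we have $t\le n^{-\varepsilon/5}$. Fix an integer $K\ge10/\varepsilon$, so that $nt^{K+1}\to0$.

**Step 2: the alternatives.** Let $(\omega_j)_{j\in\mathbb Z}$ be i.i.d. bounded variables whose first $K$ moments are those of $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Let $\chi$ be a smooth function supported in $[-1,1]$ with $\sum_j\chi(y-j)^2=1$ for all $y$. Put
$$W_\omega(y)=\sum_j\omega_j\chi(y-j),\qquad T_\omega(z)=z+t\sigma W_\omega(z/\sigma).$$
For every $y$, the first $K$ moments of $W_\omega(y)$ are standard normal. The function $W_\omega$ and its derivatives of any fixed order are bounded uniformly in $\omega$. For large $n$ we thus have $t|W_\omega|\le1$ and $t|W_\omega'|\le1/2$, and $T_\omega$ is an increasing diffeomorphism.

Let $\mathcal B=n^{-7/10}\{0,1,\dots,\lfloor n^{1/10}\rfloor\}^q$, which is a single point if $q=0$. Then $|\mathcal B|\ge n^{q/10}$. For $\beta\in\mathcal B$, let $P_{\omega,\beta}$ have
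$$\mathbf E=(T_\omega(Z),Z')^\top,\qquad\mathbf B=(r\beta,\beta).$$
Each of these laws belongs to $\mathcal P(\sigma)$ and has parameter $\zeta$. Under $P_{\omega,\beta}$,
$$S=Z'+\beta^\top\mathbf X,\qquad R=G+tW_\omega(y_\beta+G),\qquad y_\beta=r(S-\beta^\top\mathbf X)/\sigma .$$
We draw $\beta$ uniformly from $\mathcal B$, independently of $\omega$.

**Step 3: a single observation.** The density of $G+tW_\omega(y+G)$ is
$$p_\omega(v\mid y)=\frac{\phi(x)}{1+tW_\omega'(y+x)},\qquad\text{where }x+tW_\omega(y+x)=v .$$
Since $|x-v|\le1$, it involves only those $\omega_j$ with $|j-y-v|<2$. By implicit differentiation, its $t$-derivatives up to order $K+1$ are bounded by $Cw(v)$, where $w(v)=e^{-2v^2/5}$. The same bound holds for $p_0$.

For a smooth compactly supported $f$ and $j\le K$,
$$\int f(v)\,\partial_t^j\,\mathbb E_\omega p_\omega(v\mid y)\big|_{t=0}\,dv=\mathbb E\{f^{(j)}(G)W_\omega(y+G)^j\}=\mathbb Ef^{(j)}(G)\;\mathbb E(G^*)^j .$$
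The right side is also the corresponding integral for $p_0$. So $\mathbb E_\omega p_\omega$ and $p_0$ have the same Taylor coefficients in $t$ through order $K$. Setting $H_\omega=(p_\omega-\mathbb E_\omega p_\omega)/(tw)$, we obtain
$$p_\omega(v\mid y)-p_0(v)=w(v)\{tH_\omega(v,y)+O(t^{K+1})\}. \tag{C.3}$$
Here $|H_\omega|\le C$ and $\mathbb E_\omega H_\omega=0$, and $H_\omega(v,y)$ involves only those $\omega_j$ with $|j-y-v|<2$.

**Step 4: the second moment.** Define $Q_{\omega,\beta}$ from $P_{\omega,\beta}$ by making $S$ standard normal and independent of $\mathbf X$, while keeping the conditional density $p_\omega(\cdot\mid y_\beta)$ of $R$ given $(\mathbf X,S)$. The Kullback–Leibler divergence between the $n$-fold products is $n\mathbb E(\beta^\top\mathbf X)^2/2=O(n^{-1/5})$. It therefore suffices to compare $\bar Q=\mathbb E\,Q_{\omega,\beta}^{\otimes n}$ with $P_0^{\otimes n}$.

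Let $(\omega',\beta')$ be an independent copy of $(\omega,\beta)$. Then
$$1+\chi^2(\bar Q,P_0^{\otimes n})=\mathbb E(1+J)^n\le\mathbb Ee^{nJ},$$
where $1+J\ge0$ is the inner product in $L^2(P_0)$ of the two one-observation likelihood ratios. Note that $C_0=\int w^2/p_0\lesssim1$. By (C.3),
$$J=t^2\int\frac{w^2(v)}{p_0(v)}J_v\,dv+O(t^{K+1}),\qquad J_v=\mathbb E_{\mathbf X,S}\{H_\omega(v,y_\beta)H_{\omega'}(v,y_{\beta'})\}.$$
For fixed $\beta,\beta'$, Jensen's inequality gives
$$\mathbb E_{\omega,\omega'}e^{nJ}\le(1+o(1))\sup_v\mathbb E_{\omega,\omega'}\exp(C_0nt^2J_v). \tag{C.4}$$

Fix $v$. Let $\Gamma_{jl}$ be the probability of the event $\{\lfloor y_\beta+v\rfloor=j,\ \lfloor y_{\beta'}+v\rfloor=l\}$, and let $M_{jl}$ be the contribution of this event to $J_v$. Then $J_v=\sum_{j,l}M_{jl}$ and $|M_{jl}|\lesssim\Gamma_{jl}$. The term $M_{jl}$ depends only on $\omega_{j-1},\dots,\omega_{j+2}$ and $\omega'_{l-1},\dots,\omega'_{l+2}$. It has mean zero in either group of variables when the other is fixed.

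Every row and column sum of $\Gamma$ is at most $\phi(0)\sigma/r\le\sigma$. Since $\sum\Gamma_{jl}=1$, every submatrix $M^\circ$ of $M$ satisfies
$$\|M^\circ\|_{\rm op}\lesssim\sigma,\qquad\|M^\circ\|_F^2\lesssim\max_{j,l}\Gamma_{jl}.$$

Split the sum into 16 parts according to $j$ and $l$ modulo 4, and apply Jensen's inequality to the parts. Within each part, the groups of variables are independent. Symmetrize first in $j$ given $\omega'$, and then in $l$ given $\omega$ and the first signs. This bounds the expectation on the right of (C.4) by the largest of 16 terms of the form
$$\mathbb E\exp(64C_0nt^2\,\epsilon^\top M^\circ\epsilon').$$
All the series converge absolutely. By (C.2), $nt^2\sigma\to0$, so (A.4) applies conditionally on $\omega,\omega'$. Thus, for some $C_1$ depending only on $\varepsilon$,
$$\mathbb E_{\omega,\omega'}e^{nJ}\le(1+o(1))\exp\Big(C_1n^2t^4\sup_v\max_{j,l}\Gamma_{jl}\Big). \tag{C.5}$$

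**Step 5: averaging over the coefficients.** We always have $\Gamma_{jl}\le\sigma$. If $\beta\ne\beta'$, the event defining $\Gamma_{jl}$ also confines $(\beta-\beta')^\top\mathbf X$ to an interval of length $2\sigma/r$. Since $\|\beta-\beta'\|\ge n^{-7/10}$, Assumption 2.1 shows that this has probability $O(\sigma n^{7/10})=O(n^{-1/20})$. Conditioning on $\mathbf X$ then gives $\Gamma_{jl}=O(\sigma n^{-1/20})$. So the exponent in (C.5) tends to zero uniformly over $\beta\ne\beta'$.

Choose $c_0=1/(20C_1)$. Then
$$1+\chi^2(\bar Q,P_0^{\otimes n})\le(1+o(1))\Big\{1+\frac{e^{(1\vee q\log n)/20}-1}{|\mathcal B|}\Big\}.$$
For $q\ge1$ the right side tends to one, and hence
$$\operatorname{TV}\big(\mathbb E\,P_{\omega,\beta}^{\otimes n},\,P_0^{\otimes n}\big)\to0. \tag{C.6}$$
For $q=0$ the total variation distance is eventually below $1/2$.

In both cases, any estimator errs by at least $(\zeta-\zeta_0)/2$ with probability at least $1/4$ under $P_0$ or under some $P_{\omega,\beta}$. Combining (C.1), (C.2) and the parametric bound of Step 1 proves the theorem. ∎

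### C.2. Proof of Corollary 4.2

Part (i) follows from Lemma 2.1 and Theorems 3.3 and 4.1, since $\psi_n$ decreases in $\sigma$. If $n\sigma_n/\log n\to\infty$, then $a_n(\sigma_n)=o(n^{-1/2})$, and Theorem 3.3 gives sufficiency in (ii).

For necessity, pass to a subsequence on which $n\sigma_n/\log n$ is bounded. Then $\sigma_n\le n^{-3/4}$ eventually, and (C.6) applies. Put $\eta=\eta_n(\sigma_n)$. By (C.1) and (C.2), the numbers $\mu_n=(\zeta-\zeta_0)/\eta$ are bounded away from zero. The values of $\sigma$ under the two hypotheses have ratio tending to one.

Suppose that an oracle-equivalent estimator $\widetilde\zeta$ exists. By Lemma 2.1, the statistic $(\widetilde\zeta-\zeta_0)/\eta$ equals $V_n+o_{\rm p}(1)$ under the null and $\mu_n+V_n'+o_{\rm p}(1)$ under the mixture. Here $V_n$ and $V_n'$ are centred and have bounded variances.

By (C.6) and tightness, $\mu_n$ is bounded, and along a further subsequence $V_n$ and $\mu_n+V_n'$ have the same weak limit. Both sequences are uniformly integrable, so their means have the same limit. This forces $\mu_n\to0$, a contradiction. ∎
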